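# THE PRICE OF CALIBRATION FOR ARBITRARY LINK FAMILIES AND MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner chooses among $K$ actions for $T$ rounds, sees comparisons through an unknown link, and may buy numerical scores in $B$ rounds. Previous work classified link families when $B=0$ and found audited rates for particular classes when $K$ is fixed. We remove both restrictions. For every family of continuous symmetric links, we determine the minimax regret up to logarithmic factors, uniformly in $K,T,B$. When the inverse links are uniformly bounded polynomials of degree at most the label cap, the regret is the bandit rate plus $T$ times a modulus that does not involve $K$. Its audit exponent can be any number in $[1/2,1]$. For all other families, the regret is of order $T\min\{1,\sqrt{K/(B+1)}\}$, up to $\sqrt{\log K}$. For the three-label cubic family of radius $r$, we find the rate up to absolute constants:

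$$\min\{T,\sqrt{KT\log K}\}+T\min\left\{r,\sqrt{\frac{\log(2+\min\{K,r^2B\})}{B+1}}\right\}.$$

## 1 INTRODUCTION

A system choosing among many prompts or models can often ask a judge which of two outputs is better, but can seldom afford to score them. If scores are the objective, verdicts must be translated into score gaps. The link needed for this translation may be known only to lie in a family.

*The Price of Calibration in Learning from Comparisons* (Anonymous, 2026; "PC" below) formalizes this problem and proves two main theorems. Its Theorem 3.1 identifies the families that are learnable without audits. Its Theorem 3.2 gives the rate $\Theta_K(\sqrt T+T\min\{r,(B+1)^{-1/2}\})$ for a cubic family. The underlying upper bound has audit term $T\sqrt{K\log K/(B+1)}$, because its audited algorithm discards the comparisons. Appendix H of PC leaves open both the audited rates of general families and the dependence on $K$.

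What does an audit budget buy for an arbitrary family, and must it be divided among the actions?

Theorem 3.1 below classifies all families at all budgets. If every link has a bounded polynomial inverse of the permitted degree, audits are needed only to calibrate, and all actions can share them. The calibration cost is then given, up to logarithms, by a static problem about two populations of gaps. Otherwise each action needs its own audits.

Theorem 3.3 removes the logarithmic slack for the cubic family. The factor $K\log K$ under the square root in PC's audit term becomes $\log(2+\min\{K,r^2B\})$, and this logarithm is necessary. The hard environments make the learner pay separately for successive digits of one fixed parameter.

The proofs draw on tests between convex sets of distributions, implicit exploration (Neu, 2015), and multiscale lower bounds for linear bandits (Li et al., 2019). Section 6 gives the attributions.

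## 2 PROBLEM SETUP

**Protocol and regret.** We use the protocol of PC. In round $t$ the learner announces a distribution $q_t$ on $K\ge2$ actions. Knowing $q_t$ and the past, the environment chooses $u_t\in[-1,1]^K$. Proposals $I_t,J_t$ are then drawn independently from $q_t$. Put $x_t=[u_t(I_t)-u_t(J_t)]/2$ and

$$R_T=\max_i\sum_tu_t(i)-\frac12\sum_t[u_t(I_t)+u_t(J_t)].$$

A *link* is a continuous odd map $v:[-1,1]\to[-1,1]$; in PC's notation, $v=2p-1$. The learner sees $m$ conditionally independent signs $W_t=(W_{t,1},\dots,W_{t,m})$ with mean $v(x_t)$. Early stopping and reversed presentation can be simulated from these signs. The learner may then audit the round, which reveals $u_t(I_t)$ and $u_t(J_t)$. Every path may contain at most $B\le T$ audits.

The link is a fixed unknown member of a known nonempty family $\mathcal F$. We write $V$ for the minimax value of $\mathbb ER_T$. It is at most $2T$, and duplicating actions shows that it is nondecreasing in $K$.

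**Decoders and shapes.** Let $d=\lceil m/2\rceil$ and $\phi(s)=(s,s^3,\dots,s^{2d-1})$. A *decoder* of $v$ is a vector $g_v\in\mathbb R^d$ whose polynomial $G_v=\langle g_v,\phi\rangle$ satisfies $G_v(v(x))=x$ for all $x$. The family is *decodable* if every member has a decoder and $\|g_v\|_1\le H$ for a common finite $H$.

In that case $G_v$ is the monotone inverse of $v$ on the range of $v$. Since $1=G_v(v(1))\le\|g_v\|_1|v(1)|$, we have $\|g_v\|_1\ge1$, and the range contains $[-1/H,1/H]$. Two links have the same *shape* if their decoders are positively proportional.

**Notation.** Throughout,

$$N=B+1,\qquad \ell=\log(B+2),\qquad \Psi(n)=\min\{1,\sqrt{K\log K/n}\}.$$

For finite measures, $\mathsf h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. For a measure $\mu$ on $[-1,1]$, write $\bar\mu=\int x\,d\mu$. Let $Q_{v,\mu}$ be the joint measure of a half-gap $X\sim\mu$ and its $m$ labels under $v$. Unless stated otherwise, $c$, $C$, and the constants in $\asymp$ and $O(\cdot)$ depend only on $\mathcal F$ and $m$.

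## 3 CALIBRATION–AUDIT TRADE-OFF FOR EVERY FAMILY

### 3.1 When audits can be shared

Call links $v,v'\in\mathcal F$ and probability measures $\mu,\mu'$ *admissible* if

$$\max_{1\le j\le m}\left|\int v^j\,d\mu-\int v'^j\,d\mu'\right|\le\frac1{\sqrt T},\qquad \mathsf h^2(Q_{v,\mu},Q_{v',\mu'})\le\frac1N.\tag{3.1}$$

The first condition limits the information in $T$ comparison rounds, and the second limits the information in $B$ audits. The *audit modulus* is the largest numerical disagreement that these conditions permit:

$$\omega=\omega_{\mathcal F,m}(T,B)=\sup_{\text{admissible}}\min\{\bar\mu,-\bar\mu'\}.$$

**Theorem 3.1 (Classification at every budget).** *Fix $m\ge1$ and any nonempty family $\mathcal F$. The following bounds hold uniformly over $K\ge2$, $T\ge1$, and $0\le B\le T$.*

*(i) If $\mathcal F$ is not decodable, then $cT\min\{1,\sqrt{K/N}\}\le V\le CT\Psi(N)$.*

*(ii) If $\mathcal F$ is decodable with one shape, then $V\asymp T\Psi(T)$.*

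*(iii) If $\mathcal F$ is decodable with at least two shapes, then*

$$cT\big(\Psi(T)+\omega\big)\le V\le CT\big(\sqrt\ell\,\Psi(T)+\ell^2\omega\big),\tag{3.2}$$

*and $c(T^{-1/2}+N^{-1})\le\omega\le N^{-1/2}$.*

Setting $B=0$ and fixing $K$ recovers PC's classification. For positive budgets, case (iii) contains many different rates. To describe them, let $\chi(s)=s^3-s/4$. For $|b|\le3/2$, let $v_b$ be the inverse of

$$G_b(s)=2s+b\chi(s),\qquad |s|\le\tfrac12.\tag{3.3}$$

**Proposition 3.2 (Values of the modulus).**

*(a) If $\mathcal F$ falls under (iii) and is connected in the uniform norm, then $\omega\asymp N^{-1/2}$.*

*(b) Let $m\ge3$ and $\alpha\in[1/2,1]$. The family with inverses $(2+\vartheta)s+\vartheta^{2\alpha}s^3$, for $\vartheta\in\{1,\frac12,\frac14,\dots\}$, has $\omega\asymp T^{-1/2}+N^{-\alpha}$.*

*(c) The family $\{v_1,v_{-1}\}$ has $\omega\asymp N^{-1/2}$ when $m=3$, and $\omega\asymp T^{-1/2}+N^{-1}$ when $m\ge5$.*

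In (c), with $K$ fixed, square-root regret requires order $T$ audits under a cap of three labels. With five labels, $\sqrt T$ audits give square-root regret up to logarithms.

### 3.2 The exact cost of many actions

Define

$$\Gamma(r)=\min\left\{r,\sqrt{\frac{\log(2+\min\{K,r^2B\})}{B+1}}\right\}.$$

Multiplying $r$ by a constant changes $\Gamma(r)$ by at most a constant factor.

**Theorem 3.3 (A sharp law in all four parameters).** *If $\mathcal F$ is decodable and its decoders have $\ell_1$-diameter at most $r$, then*

$$V\le C_{m,H}\,T\big(\Psi(T)+\Gamma(r)\big).\tag{3.4}$$

*For $m=3$ and $\mathcal F=\{v_b:|b|\le r\}$, with $0\le r\le3/2$,*

$$V=\Theta\big(T\Psi(T)+T\Gamma(r)\big),\tag{3.5}$$

*with absolute constants, for all $K\ge2$, $T\ge1$, and $0\le B\le T$.*

PC parametrizes (3.3) by $b=8\theta/[z(1-z^2)]$, where $z=1/2+\theta$ and $|\theta|\le1/16$. The image of $|\theta|\le r$ lies between $[-r,r]$ and $[-24r,24r]$. Hence (3.5) also holds in that parametrization.

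**Reading the rates.** For every decodable family, $T/K$ audits suffice for the known-link rate. For fixed $K$, every connected family has regret either $\Theta(\sqrt T)$ or $\Theta(T/\sqrt{B+1})$. Some logarithmic slack in (3.2) is unavoidable: for the cubic family with fixed $r>0$, $K=B$, and $T=B^3$, the ratio of $V$ to $T(\Psi(T)+\omega)$ has order $\sqrt\ell$.

Section 4 proves the lower bound $T\Gamma(r)$, and Section 5 proves the upper bounds. Appendix A develops the modulus, Appendix B gives the remaining lower bounds, and Appendix C proves Proposition 3.2.

## 4 LOWER BOUND: ONE CALIBRATION DIGIT PER PHASE

In this section $m=3$ and all constants are absolute.

### 4.1 Populations with adjustable audit information

We need populations whose audits reveal $b$ as slowly as we choose. We place their support near $0$ and $\pm1$, where all the links agree.

**Lemma 4.1.** *There is $\epsilon_0\in(0,1)$ such that, for $0<\epsilon\le\epsilon_0$ and $|b|,|b_0|\le\epsilon$, some law $\mu_{\epsilon,b_0,b}$ on $\{-1,0,4\epsilon,1-\epsilon,1\}$ has the following properties under the link $v_b$.*

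1. *The law of the three labels does not depend on $b$.*
2. *$\mathbb EX=(b_0-b)\epsilon/8$.*
3. *Changing $b$ to $b'\in[-\epsilon,\epsilon]$ changes the law of $X$ by at most $C\epsilon^2(b-b')^2$ in KL divergence, both unconditionally and given any label vector.*

*Proof.* Since $\chi(v_b(0))=\chi(v_b(1))=0$, the function

$$\psi(\epsilon,b)=-\frac{\chi(v_b(4\epsilon))+\chi(v_b(1-\epsilon))}{\epsilon}$$

extends analytically to a neighborhood of the origin, with

$$\psi(0,b)=\frac4{8-b}+\frac1{4+b}.\tag{4.1}$$

Thus $\psi(0,0)=3/4$ and $\partial_b\psi(0,0)=0$. In particular, $\partial_b\psi=O(\epsilon)$ when $|b|\le\epsilon$.

Give each of $4\epsilon$ and $1-\epsilon$ the mass $1/(8\psi)$. With $S=v_b(X)$, this forces $\mathbb E\chi(S)=-\epsilon/8$. Choose the masses at $-1,0,1$, where $S=-\frac12,0,\frac12$, so that the total mass is one and

$$\mathbb ES=b_0\epsilon/16,\qquad \mathbb ES^2=1/8.$$

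This is a linear system with a fixed invertible matrix. As $\epsilon\to0$, the five masses tend to $\frac14,\frac13,\frac16,\frac16,\frac1{12}$. They are therefore bounded below when $\epsilon_0$ is small.

The first three moments of $S$ do not depend on $b$, and they determine the label law. This proves 1. The identity $X=2S+b\chi(S)$ proves 2.

At each support point, $\partial_bv_b=-\chi(v_b)/G_b'(v_b)=O(\epsilon)$. Together with $\partial_b\psi=O(\epsilon)$, the linear system shows that every mass has derivative $O(\epsilon)$ in $b$. All joint, marginal, and conditional probabilities of $(X,W)$ are thus bounded below and $C\epsilon$-Lipschitz in $b$. Bounding KL by the chi-squared divergence proves 3. □

### 4.2 Dividing the audits among phases

Assume $r>0$. Let $L$ be the largest positive integer with $2^L\le K$ and $100^L\le r^2N$, or $L=1$ if there is none. Then $L\le T$ and $L\asymp\log(2+\min\{K,r^2B\})$. For a small constant $c_0$, set

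$$\Delta=c_0\min\{r,\sqrt{L/N}\}\asymp\Gamma(r),\qquad \epsilon_j=\epsilon_03^{j-L}\quad(1\le j\le L).$$

For $\sigma\in\{\pm1\}^L$, define $b^{(j)}=\sum_{k\le j}\sigma_k\Delta/\epsilon_k$, with $b^{(0)}=0$. The link of environment $\sigma$ has the fixed parameter $b=b^{(L)}$. Our choice of $L$ gives $9^L\Delta\le9c_0r$. Hence, for small $c_0$,

$$|b^{(j)}|\le\frac{3\Delta}{2\epsilon_1}\le\min\{r,\epsilon_1\}.$$

Index the actions by $a\in\{\pm1\}^L$. Use $L$ phases of $\lfloor T/L\rfloor$ rounds, with zero utilities afterwards. In phase $j$, draw independent $X_t\sim\mu_{\epsilon_j,b^{(j-1)},b}$ and put $u_t(a)=a_jX_t$. Then

$$\mathbb EX_t=-\frac\Delta8\sum_{k\ge j}\sigma_k3^{j-k}$$

has sign $-\sigma_j$ and magnitude at least $\Delta/16$. The action $-\sigma$ has the best mean in every phase. Against it, a round of phase $j$ costs at least $(\Delta/8)\,\mathbb E q_t\{a:a_j=\sigma_j\}$.

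Now flip $\sigma_j$. This changes $b$ by $2\Delta/\epsilon_j$ and leaves $b^{(0)},\dots,b^{(j-1)}$ unchanged. A proposed pair has half-gap $0$ or $\pm X_t$, and an audit reveals exactly $X_t$. By Lemma 4.1, labels contribute no divergence during the first $j$ phases.

Let $B_k$ count the audits in phase $k$. The chain rule bounds the divergence between the two histories, up to the end of phase $j$, by

$$C\Delta^2\sum_{k\le j}9^{k-j}\,\mathbb E_\sigma B_k.$$

This allows audits chosen after the current labels. Its average over $j$ is at most $C\Delta^2B/L\le Cc_0^2$.

For small $c_0$, Pinsker's and Jensen's inequalities make the total variation at most $1/2$ on average over $j$ and $\sigma$. The average probability of proposing an action with $a_j=\sigma_j$ is then at least $1/4$. Therefore

$$V\ge\frac\Delta{32}L\lfloor T/L\rfloor\ge\frac{\Delta T}{64}.$$

Together with the baseline in Appendix B.3, this proves the lower bound in (3.5).

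## 5 ALGORITHMS AND UPPER BOUNDS

The upper bound in Theorem 3.1(i) is already known. Equation (5.2) of PC gives an algorithm that ignores comparisons and, for $B\ge1$, has expected regret at most $8\sqrt{KT(T+1)\log K/N}+2(T-B)/N$. From now on $\mathcal F$ is decodable, and $g^*$ is the decoder of the true link.

### 5.1 Optimistic decoding

Let $Y_t\in\{\pm1\}^d$ list the products of the first $1,3,\dots,2d-1$ labels. Let $\mathbb E_t$ condition on the past and on $u_t$, and put $M_t(i)=\mathbb E_t[Y_t\mid I_t=i]$. Exchanging the proposals shows that $\mathbb E_tY_t=0$. Also $2\langle g^*,M_t(i)\rangle=u_t(i)-\langle q_t,u_t\rangle$, so

$$\mathbb ER_T=2\,\mathbb E\max_i\sum_t\langle g^*,M_t(i)\rangle.\tag{5.1}$$

We drop $t$ when discussing one round. For $\|g\|_1\le U$ and $\eta>0$, define a loss and its implicit-exploration estimate (Neu, 2015):

$$y_g(i)=U-\langle g,M(i)\rangle,\qquad \hat y_g(i)=\frac{\mathbf 1\{I=i\}\,(U-\langle g,Y\rangle)}{q(i)+2U\eta}.$$

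They satisfy

$$\mathbb E_te^{\eta\hat y_g(i)}\le e^{\eta y_g(i)},\qquad q(i)\,\mathbb E_t\hat y_g(i)^2\le4U^2,\qquad q(i)\big(y_g(i)-\mathbb E_t\hat y_g(i)\big)\le4U^2\eta.\tag{5.2}$$

For the first bound, apply $z/(1+z)\le\log(1+z)$ with $z=\eta(U-\langle g,Y\rangle)/q(i)$. The other two follow by direct calculation.

We also use a *maximal bound*. For $n$ positive supermartingales starting at one, the expected maximum of their logarithms at a bounded stopping time is at most $\log n$. This follows from Jensen's inequality applied to their sum.

**Lemma 5.1.** *Fix a vector $g_0$ and a set $\mathcal E$ of $n$ vectors with $\|g_0+e\|_1\le U$. Run exponential weights at rate $\eta$ on pairs $(e,i)\in\mathcal E\times[K]$, with losses $\hat y_{g_0+e}(i)$. Announce the action marginal of the weights $\pi_t$, and draw $(E_t,I_t)\sim\pi_t$. For every stopping time $T'\le T$,*

$$\mathbb E\max_{e,i}\sum_{t\le T'}\langle g_0+e,M_t(i)\rangle\le\mathbb E\sum_{t\le T'}\langle E_t,Y_t\rangle+\frac{2\log(nK)}\eta+6U^2\eta K\,\mathbb ET'.$$

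*Proof.* For nonnegative losses, exponential weights satisfies the pathwise inequality

$$\sum_t\langle\pi_t,\hat y_t\rangle\le\min_{e,i}\sum_t\hat y_{t,g_0+e}(i)+\frac{\log(nK)}\eta+\frac\eta2\sum_t\langle\pi_t,\hat y_t^2\rangle.$$

By (5.2) and $\mathbb E_tY=0$, we have $\mathbb E_t\langle\pi,\hat y\rangle\ge U-\mathbb E_t\langle E,Y\rangle-4U^2\eta K$ and $\mathbb E_t\langle\pi,\hat y^2\rangle\le4U^2K$. The maximal bound replaces $\hat y$ by $y$ in the minimum at an expected cost of $\log(nK)/\eta$. □

Take $\mathcal E=\{0\}$, let $g_0$ be any decoder in the family, and set $\eta=\sqrt{\log K/(KT)}$. With one shape, $g^*=\lambda g_0$ for some $0<\lambda\le H$, which gives the upper bound in Theorem 3.1(ii). In general, (5.1) gives

$$V\le C_{m,H}\sqrt{KT\log K}+2rT.\tag{5.3}$$

**The audit schedule.** For $B=0$, the remaining upper bounds follow from (5.3), $V\le2T$, and Lemma A.1. For $B\ge1$, both algorithms below audit when an independent coin $\xi_t\sim\mathrm{Ber}(\rho)$ equals one, where $\rho=B/(2T)$. We analyze them without the hard cap. More than $B$ coins succeed with probability at most $e^{-B/6}$. Stopping at the cap and then playing arbitrarily adds at most $4Te^{-B/6}\le CT/N$ to the regret.

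### 5.2 Sharing each audit among all actions

The term $\langle E_t,Y_t\rangle$ in Lemma 5.1 is the cost of pairing actions with favorable decoders. We cancel the analogous term by a correction whose variance depends on $d$ rather than $K$. Constants in this subsection depend only on $m$ and $H$.

**Experts.** Each expert $e$ has a vector $g_e$ with $\|g_e\|_1\le H$ and an action distribution $q^e$. Experts are divided into classes, and members of a class share $q^e$. Let $\mathcal E$ be the shorter of the following lists.

- There is one class for each action $i$. Its experts have $q^e=\delta_i$, and their vectors are the $2d$ vertices of the $\ell_1$-ball of radius $H$.
- There is one singleton class for each point of a $B^{-1/2}$-net of the decoders in $\ell_1$. Each $q^e$ starts uniform. The net has at most $(1+2r\sqrt B)^d$ points.

Set $U=H$ and

$$\Lambda=\log\max\{2,|\mathcal E|\},\qquad \beta=\sqrt{\frac{2\Lambda}B},\qquad \eta=\sqrt{\frac{\log K}{KT}},\qquad \zeta=\min\{\eta,\rho\beta\}.$$

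Then $\Lambda\le C\log(2+\min\{K,r^2B\})$ and $\beta\ge B^{-1/2}$. For either list and every action $i$, some class has initial weight $q^e(i)\ge1/K$ and admits convex coefficients $\lambda_e$ with

$$\Big\|\sum_e\lambda_eg_e-g^*\Big\|_1\le\beta.\tag{5.4}$$

**Algorithm 1.** Start with weights $\Omega_e=1$. In each round:

1. Let $\pi\propto\Omega$ and announce $q=\sum_e\pi_eq^e$. Draw $E\sim\pi$, $I\sim q^E$, and $J\sim q$.
2. Let $\gamma_e$ be the $\pi$-mean of the vectors in the class of $e$, minus the $\pi$-mean of all vectors. Put
$$\Sigma=\sum_e\pi_e\gamma_e\gamma_e^\top,\qquad A=(\Sigma+\beta^2\mathrm{Id})^{-1},\qquad k_e=\gamma_e^\top A\gamma_e.$$
3. Observe the labels, audit if $\xi=1$, and compute
$$\kappa_e=-\frac1\eta\log\sum_iq^e(i)e^{-\eta\hat y_{g_e}(i)},\qquad z_e=\frac{\zeta\xi}\rho\,(\gamma_e^\top A\gamma_E)\big(x-\langle g_e,Y\rangle\big).$$
4. Multiply $q^e(i)$ by $e^{-\eta\hat y_{g_e}(i)}$ and renormalize. Multiply $\Omega_e$ by
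$$e^{-\zeta\kappa_e}\,(1+z_e+z_e^2)\,e^{5H^2\zeta\beta k_e}.$$

**The cancellation.** Since $q^e$ is constant on classes and $\mathbb E_tY=0$, we have $\mathbb E_t\langle g_E,Y\rangle=\mathbb E_t\langle\gamma_E,Y\rangle$. Moreover, $\sum_e\pi_e\gamma_e=0$ and $\sum_e\pi_eg_e\gamma_e^\top=\Sigma$. Therefore

$$\zeta\,\mathbb E_t\langle g_E,Y\rangle+\sum_e\pi_e\mathbb E_tz_e=\zeta\,\mathbb E_t\big\langle(\mathrm{Id}-\Sigma A)\gamma_E,Y\big\rangle\le\zeta\beta^2\sqrt{d\operatorname{tr}(A\Sigma A)}\le d\zeta\beta.\tag{5.5}$$

Here we used $\mathrm{Id}-\Sigma A=\beta^2A$. From $A\Sigma A\preceq A$ and $\zeta\le\rho\beta\le\beta/2$, we also obtain

$$\mathbb E_tz_e^2\le4H^2\zeta\beta k_e,\qquad \sum_e\pi_ek_e\le d,\qquad \zeta\beta k_e\le2H^2.\tag{5.6}$$

**Growth of the total weight.** For $s\ge0$ and real $z$,

$$e^{-s}(1+z+z^2)\le1-s+z+s^2+2z^2.$$

Indeed, $e^{-s}\le1-s+s^2/2$ and $e^{-s}z\le z+s|z|$. By (5.6), the last factor in step 4 adds at most $C\zeta\beta k_e$ to the expected multiplier. Also,

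$$\kappa_e\ge\langle q^e,\hat y_{g_e}\rangle-\frac\eta2\langle q^e,\hat y_{g_e}^2\rangle,\qquad 0\le\kappa_e\le\langle q^e,\hat y_{g_e}^2\rangle^{1/2}.$$

Thus (5.2) gives

$$\sum_e\pi_e\mathbb E_t\kappa_e\ge H-\mathbb E_t\langle g_E,Y\rangle-6H^2\eta K,\qquad \sum_e\pi_e\mathbb E_t\kappa_e^2\le4H^2K.$$

Combine these bounds with (5.5), (5.6), and $\zeta\le\eta$. The total weight is multiplied in conditional expectation by at most $1-\zeta H+C\zeta(\eta K+\beta)$. The final weights therefore satisfy

$$\mathbb E\log\sum_e\Omega_e\le\Lambda-\zeta HT+C\zeta T(\eta K+\beta).\tag{5.7}$$

**The hindsight comparator.** Define

$$D_1=\max_{e,i}\ \eta\sum_t\big(\hat y_{t,g_e}(i)-y_{t,g_e}(i)\big),$$

$$D_2=\max_e\sum_t\big[\log(1-z_{t,e}+z_{t,e}^2)+\mathbb E_tz_{t,e}-\mathbb E_tz_{t,e}^2\big].$$

The maximal bound gives $\mathbb ED_1\le\Lambda+\log K$ and $\mathbb ED_2\le\Lambda$.

Fix an action $i$ and take the class in (5.4). For each of its experts, telescoping gives

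$$\sum_t\kappa_{t,e}\le\sum_ty_{t,g_e}(i)+\frac{\log K+D_1}\eta.$$

Since $(1+z+z^2)(1-z+z^2)\ge1$, we also have

$$\sum_t\log(1+z_{t,e}+z_{t,e}^2)\ge\sum_t(\mathbb E_tz_{t,e}-\mathbb E_tz_{t,e}^2)-D_2.$$

Within this class, $\gamma_e=\gamma$ and $k_e=k$ are common. The residual $x-\langle g^*,Y\rangle$ has mean zero given $E,I,J$. So (5.4) implies

$$\sum_e\lambda_e\mathbb E_tz_e\ge-\zeta\beta\,\mathbb E_t|\gamma^\top A\gamma_E|\ge-\zeta\beta\sqrt k\ge-\zeta\beta(1+k).$$

The bonus $5H^2\zeta\beta k$ covers both $\zeta\beta k$ and the second moment in (5.6). Consequently, on every path and for every $i$,

$$\log\sum_e\Omega_e\ge\sum_e\lambda_e\log\Omega_e\ge\zeta\sum_t\langle g^*,M_t(i)\rangle-\zeta HT-2\zeta\beta T-\frac\zeta\eta(\log K+D_1)-D_2.$$

Maximize over $i$, take expectations, and apply (5.1) and (5.7). Since $\Lambda/\zeta\le\Lambda/\eta+T\beta$ and $\Lambda\le C\log K$,

$$\mathbb ER_T\le C\big(\sqrt{KT\log K}+T\beta\big).$$

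Choosing the better of this algorithm and (5.3) proves (3.4). The cubic family admits $H=4$ and has diameter $5r/2$, which gives the upper bound in (3.5).

### 5.3 Attaining the modulus

Assume case (iii) of Theorem 3.1. For a set $S$ of rounds, write $Y(S)=\sum_{t\in S}Y_t$. Appendix A.3 proves the following lemma.

**Lemma 5.2 (Accepted links agree up to scale).** *There are a finite set $\mathcal N\subset\mathcal F$, deterministic numbers $\lambda_{v,v'}\in[1/2,2]$, and a rule that accepts members of $\mathcal N$ using the observations on $S$, with two properties.*

*(a) If $v$ and $v'$ are both accepted on $S$, then $|\langle\lambda_{v,v'}g_v-g_{v'},Y(S)\rangle|\le C\ell T\omega$.*

*(b) Each true link has a proxy $v\in\mathcal N$ with $\|g_v-g^*\|_1\le1/N$. If each round's membership in $S$ is decided before its labels and audit coin are drawn, the proxy is accepted with probability at least $1-N^{-2}$.*

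**Algorithm 2.** Put $\varepsilon=C_2\ell T\omega$ for a large constant $C_2$. Maintain a basis $Z_1,\dots,Z_d$, initially $T/N$ times the standard basis, and an initially empty list of sets of rounds. In each phase:

1. Choose $\hat v\in\mathcal N$ accepted on every listed set, or any member if none is.
2. Let $\mathcal E$ be the vertex set of
$$\Pi=\{e:\|e\|_\infty\le3H,\ |\langle e,Z_j\rangle|\le\varepsilon\text{ for all }j\}.$$
3. Start a fresh run of Lemma 5.1 with $g_0=g_{\hat v}$, $U=4dH$, and $\eta=\sqrt{\ell\log K/(KT)}$. Let $S_e$ be the set of rounds of this phase with $E_t=e$.
4. End the phase as soon as the $j$th coordinate of some $Y(S_e)$, in the current basis, exceeds two in absolute value. Replace $Z_j$ by $Y(S_e)$ and add $S_e$ to the list.

**Proof of the upper bound in (3.2).** Each replacement more than doubles $|\det(Z_1,\dots,Z_d)|$. This quantity starts at $(T/N)^d$ and never exceeds $(\sqrt d\,T)^d$. There are thus at most $C\ell$ phases, each with at most $\binom{4d}d$ vertices.

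Before the last round of a phase, $|\langle e,Y(S_e)\rangle|\le2d\varepsilon$ for every vertex $e$. The last round adds at most $3dH$. Hence $\sum_t\langle E_t,Y_t\rangle\le C\varepsilon$ within each phase.

Let $v$ be the proxy. Call a phase *good* if $v$ is accepted on all sets listed before it starts. Apply Lemma 5.2(b) to each pair of a phase number and a vertex number. All phases are good with probability at least $1-C\ell/N^2\ge1-C/N$.

In a good phase, put $\lambda=\lambda_{v,\hat v}$. Then $\lambda g_v-g_{\hat v}\in\Pi$. For replaced basis vectors this is Lemma 5.2(a). For initial basis vectors it follows from $3HT/N\le\varepsilon$. Thus $\lambda g_v$ is a convex combination of the vectors $g_{\hat v}+e$, $e\in\mathcal E$.

Both goodness and $\lambda\ge1/2$ are determined at the start of the phase. Conditional on that history, Lemma 5.1 gives

$$\mathbb E\max_i\sum_{t\in\text{phase}}\langle g_v,M_t(i)\rangle\le C\Big(\varepsilon+\frac{\log K}\eta+\eta K\,\mathbb E|\text{phase}|\Big).$$

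Sum over phases. Replacing $g_v$ by $g^*$ and accounting for phases that are not good costs at most $CT/N$. By (5.1) and $\omega\ge c/N$,

$$\mathbb ER_T\le C\big(\sqrt{\ell KT\log K}+\ell^2T\omega\big).\qquad\square$$

## 6 RELATED WORK AND CONCLUSION

PC is the closest work. It supplies the model, the cubic family, polynomial decoding, and the method of matching comparison moments while bounding conditional audit information. For fixed $K$, it also treats links without a polynomial inverse and regular normalized one-parameter paths. The upper bounds in cases (i) and (ii) of Theorem 3.1 are from PC, and Appendix B.2 extends its projection argument to many actions. Selective audits in stochastic models are studied by Ao et al. (2026) and Wu (2026). Chen & Rakhlin (2025) and Liu et al. (2025) give general complexity measures for environments with both fixed and adversarial components.

Several techniques are borrowed. Hellinger moduli and tests between convex sets come from Le Cam (1986), Donoho & Liu (1991), and Goldenshluger et al. (2015). Section 4.2 follows the multiscale idea of Li et al. (2019); Lemma 4.1 makes it work when comparison laws must match exactly. Algorithm 1 combines optimism over models (Zhang, 2022), inverse-covariance estimates (Dani et al., 2007), a variance bonus (Auer et al., 2002), and a multiplier in the style of Catoni (2012). The determinant argument in Algorithm 2 is that of Awerbuch & Kleinberg (2008). Bacchiocchi et al. (2026) show that adaptive adversaries force the logarithm in $\sqrt{KT\log K}$. Appendix B.3 adapts their switch-off construction to two proposals, and we claim no novelty for that term.

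Decodability decides whether actions can share audits, and the modulus measures the calibration cost that remains. Theorem 3.3 is exact up to constants for the cubic family, while Theorem 3.1 leaves the displayed logarithmic gaps. The cap $m$ is fixed throughout, and we do not claim that the tests in Algorithm 2 are computationally efficient.

## A THE MODULUS AND ITS TESTS

The functional $\mathsf h^2$ is jointly convex and positively homogeneous, hence subadditive. To *dilute* $\mu,\mu'$ by $\gamma\in[0,1]$ is to replace them by $\gamma\mu+(1-\gamma)\delta_0$ and $\gamma\mu'+(1-\gamma)\delta_0$. This multiplies means and moment differences by $\gamma$, and multiplies $\mathsf h^2$ by at most $\gamma$.

Put $D=|v-v'|$. We will use

$$\int D^2\,d(\mu+\mu')+\int D\,d|\mu-\mu'|\le12\,\mathsf h^2(Q_{v,\mu},Q_{v',\mu'}).\tag{A.1}$$

To prove it, let $\mu,\mu'$ have densities $a^2,a'^2$ with $a,a'\ge0$. The two label laws at $x$ have squared Hellinger distance between $D(x)^2/4$ and $mD(x)$. Thus

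$$\mathsf h^2(Q_{v,\mu},Q_{v',\mu'})\ge\int\big[(a-a')^2+D^2aa'/4\big].$$

Since $D\le2$, we have $D^2(a^2+a'^2)\le4(a-a')^2+2D^2aa'$. Since $a+a'\le|a-a'|+2\sqrt{aa'}$, we also have $D|a^2-a'^2|\le3(a-a')^2+D^2aa'$. Integration gives (A.1).

### A.1 Elementary bounds

For nonzero vectors, let $\operatorname{ang}(g,g')=\big\|g/\|g\|_2-g'/\|g'\|_2\big\|_2$.

**Lemma A.1.** *Every family satisfies $\frac12T^{-1/2}\le\omega\le N^{-1/2}$. In a decodable family, any two decoders $g,g'$ satisfy*

$$\omega\ge c\,\frac{\operatorname{ang}(g,g')}{1+N\|g-g'\|_2^2}.\tag{A.2}$$

*In particular, $\omega\ge c/N$ if there are two shapes.*

*Proof.* For admissible measures, $\bar\mu-\bar\mu'\le\|\mu-\mu'\|_1\le2N^{-1/2}$. For the lower bound, take $v=v'$ and the two laws on $\{\pm1\}$ with means $\pm\frac12T^{-1/2}$.

For (A.2), let $g=g_v$ and $g'=g_{v'}$ have different shapes. Let $y$ be the unit vector along $g/\|g\|_2-g'/\|g'\|_2$. Both $\langle g,y\rangle$ and $-\langle g',y\rangle$ are at least $c\operatorname{ang}(g,g')$.

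Fix $2m$ distinct points in $(0,1/(2H)]$. The derivative of $G_v$ has degree below $m$ and coefficient $\ell_1$-norm at least one. By interpolation, its absolute value is at least $c$ at some $m$ of these points, say $s_1,\dots,s_m$. The vectors $\phi(s_j)$ span $\mathbb R^d$. So there is a law $\nu$ on $\{\pm s_j\}$ with all masses at least $1/(4m)$ and $\int\phi\,d\nu=cy$.

Let $\mu$ and $\mu'$ be the images of $\nu$ under $G_v$ and $G_{v'}$. Their label moments agree, and their means are $c\langle g,y\rangle$ and $c\langle g',y\rangle$. Dilution by $1/(2N)$ proves (A.2) whenever $\delta=\|g-g'\|_2$ exceeds a fixed small constant.

For smaller $\delta$, the derivative bound gives $v'(G_v(s_j))=s_j+O(\delta)$. Define $\mu'$ instead on the support of $\mu$. Solving a Vandermonde system changes the masses by $O(\delta)$ so that $\int v'^j\,d\mu'=\int v^j\,d\mu$ for $0\le j\le m$. The means are as before. All joint probabilities are bounded below and differ by $O(\delta)$, so $\mathsf h^2\le C\delta^2$. Dilution again proves (A.2). □

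### A.2 One scale for each pair of links

For the rest of Appendix A, assume case (iii) and put $\tau=T^{-1/2}+N^{-1}$, so that $\tau\le C\omega$. Given $v,v'$ and $s\ge1$, call measures $\mu,\mu'$ of mass at most $s$ *$s$-close* if the left sides in (3.1) are at most $s\tau$ and $s/N$, respectively.

**Lemma A.2.** *For every $v,v'$ there is $\lambda_{v,v'}\in[1/2,2]$ such that $|\lambda_{v,v'}\bar\mu-\bar\mu'|\le Cs\omega$ for all $s\ge1$ and all $s$-close pairs.*

*Proof.* The set of mean pairs $(\bar\mu,\bar\mu')$ of admissible measures is convex. It is symmetric under negation, by reflection of $x$. It misses the open quadrant $\{a>\omega,\ a'<-\omega\}$. Separation gives $\theta\in[0,1]$ with $|\theta\bar\mu-(1-\theta)\bar\mu'|\le\omega$ for all admissible measures.

We extend this to $s$-close pairs. Fix $m$ distinct nonzero nodes in $[-1/H,1/H]$. Any vector of moments of orders $1,\dots,m$ and size at most $s/N$ is realized by a signed measure on these nodes of total variation at most $Cs/N$. Add the image of its positive part under $G_v$ to $\mu$, and the image of its negative part under $G_{v'}$ to $\mu'$. In this way we reduce the moment differences to at most $s/\sqrt T$. The means change by $O(s/N)$, and $\mathsf h^2$ increases by at most $Cs/N$.

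Next divide both measures by a large multiple of $s$, and add mass at zero to make them probabilities. If their masses before this addition are $p,p'\le1/2$, the addition increases $\mathsf h^2$ by at most

$$(\sqrt{1-p}-\sqrt{1-p'})^2\le(\sqrt p-\sqrt{p'})^2.$$

The right side is at most the previous value of $\mathsf h^2$. The resulting pair is therefore admissible. Hence every $s$-close pair satisfies

$$|\theta\bar\mu-(1-\theta)\bar\mu'|\le Cs\omega.\tag{A.3}$$

If $\theta\in[1/3,2/3]$, take $\lambda_{v,v'}=\theta/(1-\theta)$.

Otherwise, apply (A.3) to $\mu=\mu'=\delta_x/(1+ND(x))$, which is an $m$-close pair. Since $|2\theta-1|>1/3$, this gives $|x|\le C\omega(1+ND(x))$ for every $x$. By (A.1), any $s$-close pair then satisfies

$$|\bar\mu-\bar\mu'|\le C\omega\int(1+ND)\,d|\mu-\mu'|\le Cs\omega.$$

In this case take $\lambda_{v,v'}=1$. □

### A.3 Proof of Lemma 5.2

**A finite net.** Let $\delta=\|g_v-g_{v'}\|_1$. We claim that $\|v-v'\|_\infty\le C\delta^{1/m}$. The two ranges are symmetric intervals, so assume that the range of $v$ is the larger. For $a=v(x)$ and $a'=v'(x)$,

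$$|G_v(a)-G_v(a')|=|G_{v'}(a')-G_v(a')|\le\delta.$$

By monotonicity, $G_v$ varies by at most $\delta$ between $a$ and $a'$. If $a\ne a'$, interpolation at $m+1$ equally spaced points of this interval bounds $|G_v-G_v(a)|$ on $[-1,1]$ by $C\delta|a-a'|^{-m}$. Since $G_v$ takes both values $\pm1$, the claim follows.

Thus there is $\mathcal N\subset\mathcal F$, with $\log|\mathcal N|\le C\ell$, that approximates every link and its decoder to within $1/N$. Let $\mathcal Z$ be a $1/N$-net of $[-1,1]^m$ in the maximum norm, with $\log|\mathcal Z|\le C\ell$.

**The tests.** Put $s=C_1\ell$ for a large constant $C_1$. For $v\in\mathcal N$ and $z\in\mathcal Z$, let $\mathcal M(v,z)$ consist of the measures of mass at most one with $\max_{1\le j\le m}|\int v^j\,d\mu-z_j|\le s\tau$. This set is convex and weak-* compact.

For $a,a'\ge0$, clipping $f=\sqrt{a'/a}$ shows that

$$\max_{1/2\le f\le2}\big[(1-f)a+(1-1/f)a'\big]\ge\tfrac14(\sqrt a-\sqrt{a'})^2.$$

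For continuous $f:[-1,1]\times\{\pm1\}^m\to[1/2,2]$, define

$$F(f,\mu,\mu')=\int(1-f)\,dQ_{v,\mu}+\int(1-1/f)\,dQ_{v',\mu'}.$$

Density of continuous functions in $L^1$ gives $\sup_fF\ge\frac14\mathsf h^2(Q_{v,\mu},Q_{v',\mu'})$.

The function $F$ is concave and continuous in $f$, and affine and continuous in $(\mu,\mu')$. The latter ranges over the compact convex set $\mathcal M(v,z)\times\mathcal M(v',z)$. These are the hypotheses under which Sion's (1958) theorem exchanges supremum and minimum. Whenever that set is nonempty, we can therefore choose $f$ with

$$\min_{\mu,\mu'}F(f,\mu,\mu')\ge\frac14\min_{\mu,\mu'}\mathsf h^2(Q_{v,\mu},Q_{v',\mu'})-\frac1N.\tag{A.4}$$

Let $\mathcal T$ contain one such $f$ and its reciprocal for each $(v,v',z)$. Then $|\mathcal T|\le2|\mathcal N|^2|\mathcal Z|$, whatever the value of $C_1$.

Given $S$, let $z$ be a point of $\mathcal Z$ nearest to $\big(T^{-1}\sum_{t\in S}W_{t,1}\cdots W_{t,j}\big)_{j\le m}$. Accept $v$ if some $\mu\in\mathcal M(v,z)$ satisfies

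$$\sum_{t\in S}\xi_t\log f(x_t,W_t)+\rho T\int(1-f)\,dQ_{v,\mu}\le s\qquad\text{for all }f\in\mathcal T.\tag{A.5}$$

**Property (a).** Take the function $f$ chosen for $(v,v',z)$. Add (A.5) for $(v,f)$ and for $(v',1/f)$. The logarithms cancel. Since $\rho T\ge N/4$, (A.4) gives a $Cs$-close pair in $\mathcal M(v,z)\times\mathcal M(v',z)$. For this pair,

$$\bar\mu=\Big\langle g_v,\int\phi(v)\,d\mu\Big\rangle=\frac{\langle g_v,Y(S)\rangle}T+O(s\tau),$$

and likewise for $\bar\mu'$. Lemma A.2 proves (a).

**Property (b).** Let $v$ approximate the true link $v^*$, and put $\mu=T^{-1}\sum_{t\in S}\delta_{x_t}$. By Azuma's inequality, with probability at least $1-N^{-2}/2$, all $m$ empirical moments are within $C\sqrt{\ell/T}$ of $\int(v^*)^j\,d\mu$. For large $C_1$, this implies $\mu\in\mathcal M(v,z)$.

For each $f\in\mathcal T$, the product over rounds in $S$ of

$$f(x_t,W_t)^{\xi_t}\exp\Big(\rho\int(1-f)\,dQ_{v^*,\delta_{x_t}}\Big)$$

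is a supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-N^{-2}/2$, every left side of (A.5) with $v^*$ in place of $v$ is at most $\log(2N^2|\mathcal T|)$. Replacing $v^*$ by $v$ adds at most $\rho Tm/N\le m$. A large $C_1$ gives (A.5). □

## B THE REMAINING LOWER BOUNDS

Different environments may witness different terms, since a maximum of two bounds is at least half their sum.

### B.1 The modulus

We show that $V\ge c_mT\omega$ for every family. Take an admissible quadruple with $\min\{\bar\mu,-\bar\mu'\}\ge\omega/2$ and dilute it by a small $\gamma\le1/2$. Write $Q,Q'$ for the resulting joint laws and $P,P'$ for their label marginals. The two environments use independent half-gaps $X_t$ and utilities $(X_t,-X_t,\dots,-X_t)$.

Every label vector $w$ has probability at least $2^{-m-1}$ in both environments. The moment condition gives $|P(w)-P'(w)|\le\gamma/\sqrt T$, so $\mathsf h^2(P,P')\le C_m\gamma^2/T$. Normalizing square-root densities gives

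$$\mathsf h^2\big(Q(\cdot\mid w),Q'(\cdot\mid w)\big)\le\frac{4\,\mathsf h^2(Q,Q')}{P(w)}\le\frac{C_m\gamma}N.$$

The same bound holds for the two marginal laws of $X$.

Any learner's history can be simulated from common randomness and the following independent samples: $T$ label vectors, $B$ draws of $X$ given each $w$, and $B$ unconditional draws of $X$. A pair containing action 1 exactly once shows the round's label vector, up to sign. Its audit uses the next conditional draw. Any other pair shows fair signs, and its audit uses the next unconditional draw.

Squared Hellinger distance is subadditive over independent samples. The two histories thus have $\mathsf h^2\le C_m\gamma$, and total variation at most $1/2$ for small $\gamma$. The two regrets are at least

$$\gamma\omega\sum_t\mathbb E[1-q_t(1)]\qquad\text{and}\qquad\gamma\omega\sum_t\mathbb E'q_t(1).$$

Their sum is at least $\gamma\omega T/2$.

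### B.2 Families that are not decodable

First suppose that some link $v$ has no decoder. Then $x\notin\operatorname{span}\{1,v,\dots,v^m\}$, since the odd part of a representing polynomial would be a decoder. Let $X$ be uniform on $[-1,1]$. Let $f$ be the $L^2$ residual of $x$ from this span, scaled so that $\|f\|_\infty=1$. The function $f$ is odd and orthogonal to the span, and $a=\mathbb E[Xf(X)]>0$.

In the null environment $\mathbb P_0$, each round has $u(j)=\varsigma_j|X|$, with a fresh $X$ and independent fair signs $\varsigma_j$. In environment $\mathbb P_i$, the law of $u$ has density $1+\epsilon f(u(i))$ relative to the null, where $\epsilon=\frac14\min\{1,\sqrt{K/N}\}$. Action $i$ has mean $a\epsilon$, and all others have mean zero.

A pair that omits $i$ has its null law, including scores, because $f$ is odd. For a pair that contains $i$, the null half-gap is $u(i)$ times an independent factor in $\{0,\pm1\}$. Orthogonality gives $\mathbb E_0[f(u(i))\mid W]=0$, so its labels also have their null law. An audit of that pair contributes divergence

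$$-\mathbb E_0\big[\log(1+\epsilon f(u(i)))\mid W\big]\le\epsilon^2.$$

Each audit involves at most two actions. Hence the observed histories satisfy $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2B\epsilon^2$. Pinsker's inequality gives

$$\frac1{KT}\sum_{i,t}\mathbb E_iq_t(i)\le\frac1K+\epsilon\sqrt{B/K}\le\frac34.$$

Therefore $V\ge a\epsilon T/4$.

Now suppose that all decoders exist but are unbounded. Since $|G_v|\le1$ on the range of $v$, interpolation implies $\inf_v\|v\|_\infty=0$. The game under $v$ can be coupled with the game under the zero link, with failure probability at most $mT\|v\|_\infty$. The zero link has no decoder, so the preceding bound applies in the limit. This completes Theorem 3.1(i).

### B.3 The bandit baseline

We show that $V\ge cT\Psi(T)$ for every family, with an absolute constant. As in Bacchiocchi et al. (2026), the environment withdraws an action's advantage once it has been sampled often.

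By monotonicity in $K$, assume $K\le\max\{T,2\}$. Reveal both proposed scores in every round, which makes labels redundant. For bounded $K$, utilities $(X_t,-X_t,\dots,-X_t)$ with independent fair signs give regret $\mathbb E|\sum_tX_t|\ge c\sqrt T$. So assume that $K\le T$ exceeds a large absolute constant. Put

$$n=\lceil4T/K\rceil\le5T/K,\qquad \epsilon=\tfrac12\min\{1,\sqrt{\log K/n}\}.$$

Mark each action independently with probability $1/20$. An action is *fresh* until it has been proposed in $n$ rounds. Utilities are conditionally independent signs, with mean $\epsilon$ for marked fresh actions and mean zero otherwise. The learner's expected payoff is at most $\epsilon nK/20\le\epsilon T/4$.

Generate in advance the first $n$ scores that would be observed for each action. The history is a function of these lists and independent randomness. Given the lists and the history, the marks are therefore independent.

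Call a list *typical* if its sum is at least $-4\sqrt n$. By Hoeffding's and Markov's inequalities, at least $3K/4$ lists are typical with probability at least $1-4e^{-8}$. A typical list has likelihood ratio, marked against unmarked, at least

$$\exp(-n\epsilon^2-6\epsilon\sqrt n)\ge K^{-1/2}.$$

Its action is thus marked with posterior probability at least $K^{-1/2}/20$.

At most $2T/n\le K/2$ actions cease to be fresh. On the event above, at least $K/4$ actions with typical lists stay fresh throughout. For large $K$, some marked action therefore stays fresh with probability at least $1-4e^{-8}-e^{-\sqrt K/80}\ge3/4$.

The expected largest shortfall of an action's total utility from the sum of its conditional means is at most $\sqrt{2T\log K}$. For large $K$ this is at most $\epsilon T/4$. The expected regret is at least $(\frac34-\frac14-\frac14)\epsilon T\ge cT\Psi(T)$. This completes the lower bounds in Theorems 3.1 and 3.3. □

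## C EVALUATING THE MODULUS

We prove Proposition 3.2, using the general bounds in Lemma A.1.

**(a) Connected families.** For $s=v(x)$,

$$|G_v(s)-G_{v'}(s)|=|G_{v'}(v'(x))-G_{v'}(v(x))|\le mH\|v-v'\|_\infty.$$

This holds on all of $[-1/H,1/H]$, so $v\mapsto g_v$ is continuous and the set of decoders is connected. Give this set the metric $\max\{|\|g\|_2-\|g'\|_2|,\ \operatorname{ang}(g,g')\}$, which is equivalent to Euclidean distance there.

Let $\delta=N^{-1/2}$, and let $a$ be the supremum of $\operatorname{ang}$ over pairs at distance at most $2\delta$. By (A.2), $\omega\ge ca$. It remains to prove $a\ge c\delta$, so assume $a\le\delta$.

Join two fixed decoders of different shapes by a chain with steps at most $\delta$, using as few points as possible. Points two steps apart have distance greater than $\delta$, by minimality, and have $\operatorname{ang}\le a\le\delta$. Their norms therefore differ by more than $\delta$.

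It follows that consecutive increments of the norm have the same sign. The norm is monotone along the chain, so there are at most $C/\delta$ steps. The fixed positive value of $\operatorname{ang}$ between the endpoints is then at most $Ca/\delta$, as required.

**(b) Intermediate exponents.** The members indexed by $\vartheta$ and $\vartheta/2$ have Euclidean distance of order $\vartheta$ and $\operatorname{ang}$ of order $\vartheta^{2\alpha}$. Taking $\vartheta\asymp N^{-1/2}$ in (A.2) gives $\omega\ge cN^{-\alpha}$.

For the upper bound, consider an admissible quadruple. Equal links give $\bar\mu-\bar\mu'=O(T^{-1/2})$. Otherwise, by symmetry, let $v,v'$ have indices $\vartheta>\vartheta'$. Then $|v'|\ge|v|$, and

$$4D\ge|G_v(v')-G_v(v)|=|G_v(v')-G_{v'}(v')|\ge\vartheta|v|/2.$$

By (A.1), $\int v^2\,d\mu\le C\min\{1,(N\vartheta^2)^{-1}\}\le C(N\vartheta^2)^{-\alpha}$.

With $\lambda=(2+\vartheta)/(2+\vartheta')$, the polynomial $G_v-\lambda G_{v'}$ is a multiple of $s^3$ with coefficient $O(\vartheta^{2\alpha})$. Hence

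$$|\bar\mu-\lambda\bar\mu'|\le C\vartheta^{2\alpha}\int v^2\,d\mu+CT^{-1/2}\le C(N^{-\alpha}+T^{-1/2}).$$

The left side bounds $\min\{\bar\mu,-\bar\mu'\}$.

**(c) Two cubic links.** For $m=3$, repeat the construction of Lemma 4.1 with $b=\pm1$ and $b_0=0$, replacing $4\epsilon$ by $21\epsilon/5$. Equation (4.1) becomes

$$\psi(0,b)=\frac{21/5}{8-b}+\frac1{4+b},$$

which equals $4/5$ at both parameters. Both mass vectors are therefore within $O(\epsilon)$ of $(8,11,5,5,3)/32$, and the links differ by $O(\epsilon)$ on the common support. Thus $\mathsf h^2=O(\epsilon^2)$. The three label moments agree, and the means are $\mp\epsilon/8$. Taking $\epsilon=cN^{-1/2}$ gives $\omega\ge cN^{-1/2}$.

For $m\ge5$, put $v=v_1$ and $v'=v_{-1}$. Equation (3.3) gives $2D=|\chi(v)|+|\chi(v')|$. So $v-v'$ vanishes only at $0,\pm1$, and each zero is simple.

Let $P(s)=\chi(s)(a_0+a_1s^2)$. Choose $a_0,a_1$ so that

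$$a_0+a_1v(x)^2=\frac{\partial_xv(x)}{\partial_x(v-v')(x)}\qquad\text{at }x=0\text{ and }x=1.$$

Then $P(v)-P(v')-\chi(v)$ vanishes to second order at $0,\pm1$, so it is $O(D^2)$. Also $P(v')=O(D)$. Since $\deg P\le5\le m$, admissibility and (A.1) give

$$\int\chi(v)\,d\mu=\Big[\int P(v)\,d\mu-\int P(v')\,d\mu'\Big]+\int P(v')\,d(\mu'-\mu)+O\Big(\int D^2\,d\mu\Big)=O(T^{-1/2}+N^{-1}).$$

Finally, $\bar\mu-\bar\mu'=2\int\chi(v)\,d\mu+O(T^{-1/2})$. Equal links are handled as in (b), and Lemma A.1 gives the matching lower bound. □
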